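# The Price of Limited Lookahead in Lexicographic Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much faster a channel must be for a rate controller that sees only $W$ pictures of each stream at a time to code every picture at least as finely as the off-line lexicographic optimum does. We allow any number of streams, each with its own decoder buffer, on a channel with a convex capacity region. Pictures have independent, continuous bit-production models, the channel may idle, and there is no separate budget on total bits. For a class of channels that we call decoupling, which includes a shared link and all other polymatroids, the required speed is exactly $1+(K-1)/W$, where $K$ is the number of picture intervals needed to fill the buffers. For every polyhedral channel outside this class, the required speed stays bounded away from 1 however large $W$ is. We also give necessary and sufficient switching conditions for multiplexing with individual decoder buffers over a polymatroid channel.

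**Keywords:** bit allocation, rate control, lexicographic optimality, lookahead, statistical multiplexing, max-min fairness, on-line algorithms

## 1 Introduction

A video coder with a limited channel has to decide which pictures will suffer. Hoang, Linzer, and Vitter [1] proposed to decide lexicographically: make the coarsest quantizer as fine as possible, then the next coarsest, and so forth. They characterized the optimum for one decoder buffer and showed how to compute it.

Their solution needs the whole video in advance. For long programs they suggest a sliding window, but give no guarantee for it. They also leave open the analysis of multiplexed streams that have individual decoder buffers. A broadcaster faces both difficulties together, and so needs to know whether lexicographic quality can be obtained with bounded lookahead, and at what cost in bandwidth.

In this paper we answer that question. We keep the independent, continuous bit-production models of [1], let the channel idle, and impose no total bit budget. We say that a controller *tracks* the optimum if, on every input, it codes each picture at least as finely as the off-line optimum does. In exchange it may use a channel that is $\sigma$ times faster, with the same buffers. Let $W$ be its lookahead, and let $K$ be the number of picture intervals in which the original channel can fill all the buffers. We prove three things.

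1. On every channel with a convex capacity region, speed $1+(K-1)/W$ is necessary and sufficient to match the *coarsest* quantizer of the optimum.
2. On a *decoupling* channel, the same speed suffices to track the optimum on *every* picture. A channel is decoupling if the way bottlenecked streams divide their capacity does not affect the other streams. Shared links, distribution trees, and all two-stream channels have this property.
3. On a polyhedral channel that is not decoupling, there is an $\eta>0$, depending only on the channel and buffers, such that no finite lookahead allows tracking at speed $1+\eta$. Two links in series with cross traffic form such a channel.

Both lower bounds hold for the hyperbolic models used in [1]. The number of streams enters the formula only through $K$. For example, the longer experiment of [1] uses a buffer of 1,835,008 bits at 3 Mbit/sec, so that $K\approx18.3$. With one minute of lookahead, less than 1% of extra bandwidth suffices for any number of such streams sharing a link.

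Section 2 reviews earlier work and Section 3 sets up the framework. In Section 4 we analyze the off-line optimum and obtain the switching conditions for individual buffers. Section 5 presents the algorithm and its matching lower bound. Section 6 treats channels that are not decoupling.

## 2 Previous Work

In [1], an allocation for one buffer is shown to be optimal when the quantizer rises only at a full buffer and falls only at an empty one, with further conditions at variable bit rate. Multiplexing through a single common buffer is reduced to this case. Sliding windows are used as heuristics in [1, 2, 3], and lookahead for statistical multiplexing is discussed in [4].

In [5, 6], the picture sizes are given and the transmission rate is smoothed. The algorithms of [6] are lexicographically optimal and allow clients with different buffers. In our problem the channel is given and the sizes are to be chosen.

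Lexicographically optimal flows and polymatroid bases are due to Megiddo [7] and Fujishige [8]. Max-min fairness on general convex sets is treated in [9], and our Lemma 3.1 is a version of that standard theory. In polymatroid settings it is known that removing some agents does not hurt those who remain, a property called population monotonicity [10, 11]. Our Theorem 4.2 establishes it for buffered systems on a larger class of channels. The sensitivity of max-min fair rates in general networks is noted in [12].

In [13], plans made on staggered windows are averaged to obtain a competitive ratio of $1+O(1/W)$ for a total cost. We borrow this averaging, and apply it to transmission schedules. In [14], on-line peak minimization with a battery is based on the optimum of the input seen so far. Comparison with a slower off-line system follows [15]. In [16], water-filling is shown to be minimax optimal for on-line equitable allocation over polymatroids, in a model without buffers or lookahead.

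The on-line guarantees in these works concern a total, a peak, or a sorted load vector. We know of no earlier result that gives the exact cost of matching an off-line fair allocation coordinate by coordinate with limited lookahead, or that identifies the channels on which this cost vanishes.

## 3 Multiplexing Framework

Inequalities between vectors are coordinatewise. We write $e_i$ for a unit vector, $\mathbf 1_A$ for the indicator of a set $A$, and $q\vee\lambda$ for the vector with entries $\max\{q_i,\lambda\}$. A *region* is a compact convex set of nonnegative vectors that contains a positive vector and is closed under decreasing coordinates toward zero.

### 3.1 Bit-Production Modeling

There are $M$ streams of $N$ pictures each. Picture $i=(m,t)$ belongs to stream $m$ and is decoded at time $t$. With quantizer $q$ it produces $f_i(q)$ bits, where $f_i:[0,\infty]\to[0,\infty]$ is continuous and strictly decreasing. A model is *hyperbolic* if $f_i(q)=\alpha_i/q+\beta_i$ with $\alpha_i>0$ and $\beta_i\ge0$.

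An *allocation* $q$ assigns a quantizer to every picture. It produces the array of sizes $s=f(q)$. We write $s(t)\in\mathbb R^M$ for the sizes at time $t$, and likewise for other arrays.

### 3.2 Channel and Buffer Constraints

Decoder $m$ has a buffer of $B_m>0$ bits. A *channel* is a region $P\subset\mathbb R^M$, consisting of the vectors of bits that can be delivered in one picture interval. No decoder can accept more than a full buffer in one interval, so we assume $P\subseteq[0,B]$. The *fill time* is
$$K=\min\{k: B\in kP\}\ge1 .$$
For a link that carries a total of $R\le\sum_mB_m$ bits per interval, $K=\sum_m B_m/R$.

**Definition 3.1** A *schedule* on $(P,B)$ for an array $s\ge0$ consists of buffer fullnesses $b(1),\dots,b(N)$ and rates $r(1),\dots,r(N-1)$ such that
$$r(t)\in P,\qquad s(t)\le b(t)\le B,\qquad b(t+1)\le b(t)-s(t)+r(t). \tag{1}$$
The schedule is *exact* if the last inequality is always an equality. The array $s$, and any allocation that produces it, is *legal* if a schedule exists.

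Here $b(t)$ is measured just before the pictures at time $t$ are removed. For one stream, legality is the variable-bit-rate condition of the MPEG Video Buffering Verifier, which starts with a full buffer.

Every legal array has an exact schedule that ends with empty buffers. To obtain one, put $\tilde b(N)=s(N)$ and work backward with
$$\tilde r(t)=\min\{r(t),\tilde b(t+1)\},\qquad \tilde b(t)=s(t)+\tilde b(t+1)-\tilde r(t).$$
Induction gives $s\le\tilde b\le b$.

Let $X_N$ be the set of legal arrays. It is a region, and it is a polytope if $P$ is. The restriction of a legal array to consecutive times is legal. Conversely, a legal array remains legal when padded with zeros: take full buffers before it and empty buffers after it.

### 3.3 Lexicographic Optimality

A legal allocation is *optimal* if its quantizers, sorted in decreasing order, form the lexicographically smallest possible sequence. We consider only problems that have a legal allocation.

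For a point $y$ of a region $X$, the set of *saturated* coordinates is
$$\operatorname{sat}(y)=\{i: y+\delta e_i\notin X\text{ for all }\delta>0\}.$$
If $x\le y$, then $\operatorname{sat}(x)\subseteq\operatorname{sat}(y)$. By convexity, all unsaturated coordinates can be increased together by a small amount.

The next lemma holds with any region $X$ as the set of legal arrays.

**Lemma 3.1** *There is a unique optimal allocation $q^*$. It is the only legal allocation $q$ for which*
$$\operatorname{sat}\big(f(q\vee\lambda)\big)=\{i:q_i\ge\lambda\}\qquad\text{for all }0<\lambda\le\infty. \tag{2}$$

*Proof:* An optimal $q$ exists by compactness. Let $z=f(q\vee\lambda)$. If $q_i<\lambda$, then $f(q)\ge z$ with strict inequality at $i$, so $i$ is unsaturated at $z$. This much holds for every legal $q$.

Now let $q_i\ge\lambda$. Since $f(q\vee q_i)\le z$, it suffices to treat $\lambda=q_i$. Suppose that $z+\delta e_i\in X$, and let $x$ be the midpoint of this vector and $f(q)$. Then $x_j>f_j(\lambda)$ when $j=i$ or $q_j<\lambda$, and $x_j=f_j(q_j)$ otherwise. By continuity we may give the former pictures a common quantizer below $\lambda$ and leave the others unchanged. This improves on $q$, a contradiction. Hence (2) holds.

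Finally, suppose that distinct legal allocations $q$ and $q'$ satisfy (2). Let $\lambda$ be the largest value that either takes on a picture where they differ, say $q_i=\lambda>q_i'$. Then $q'\le q\vee\lambda$, so $f(q')\ge f(q\vee\lambda)$ with strict inequality at $i$. This contradicts (2). □

### 3.4 Limited Lookahead

**Definition 3.2** A *controller with lookahead* $W\ge1$ is a deterministic rule that knows $P$, $B$, and $N$, and chooses $q(t)$ from the models of the pictures at times up to $t+W-1$. It *tracks at speed* $\sigma$ if, for every problem, its allocation is legal on $(\sigma P,B)$ and satisfies $q\le q^*$. Here $q^*$ is the optimum on $(P,B)$. It *tracks the peak* if the same holds with $q\le q^*$ weakened to $\max_iq_i\le\max_iq_i^*$.

## 4 Off-Line Analysis

A controller that ignores the distant future might be expected to err only by being generous, since unseen pictures can only compete for bits. With several streams this can fail. An unseen picture may displace a second picture and thereby release capacity to a third. In this section we isolate a property of the channel that rules this out.

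### 4.1 Decoupling Channels

**Definition 4.1** A region $X$ is *decoupling* if, for all $x,y\in X$, the vector that equals $x$ on $\operatorname{sat}(y)$ and $y$ elsewhere belongs to $X$.

The following regions are decoupling.

1. *Polymatroids.* These are the regions $\{r\ge0: r[A]\le\rho(A)\text{ for all }A\}$, where $r[A]=\sum_{m\in A}r_m$ and $\rho$ is monotone and submodular with $\rho(\emptyset)=0$. They include shared links and trees of links. The set $S=\operatorname{sat}(y)$ satisfies $y[S]=\rho(S)$ [17], and so
$$x[A\cap S]+y[A\setminus S]\le\rho(A\cap S)+\rho(A\cup S)-\rho(S)\le\rho(A).$$
2. *Regions of the form* $\{r\ge0:\phi(r)\le1\}$, with $\phi$ continuous and strictly increasing in each coordinate. The Gaussian broadcast channel is an example. Here either all coordinates are saturated or none is.
3. *All regions in the plane.* If $\operatorname{sat}(y)=\{1\}$, then $x_1\le y_1$ for every $x\in X$. Otherwise a convex combination of $x$ and $y+\varepsilon e_2$ would show that coordinate 1 is unsaturated.

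Adding a peak rate for each stream preserves the property, because a coordinate that is at its peak can only decrease in the exchange.

In contrast, consider two links in series with cross traffic: $r_1+r_2\le1$ and $r_2+r_3\le1$. The points $y=(1,0,\frac12)$ and $x=(0,1,0)$ show that this region is not decoupling.

### 4.2 Analysis

Definition 4.1, applied to $P$, concerns a single interval. We now show that it passes to the whole buffered system.

For a set $S$ of pictures, a *run* is a maximal sequence of consecutive pictures of one stream that lie in $S$. We let $S_t$ be the set of streams $m$ for which both $(m,t)$ and $(m,t+1)$ lie in $S$.

**Lemma 4.1** *Let $y\in X_N$, let $S=\operatorname{sat}(y)$, and let $T$ be the complement of $S$. Let $(b,r)$ be a schedule for $y+3\varepsilon\mathbf 1_T$, where $\varepsilon>0$. Then $y$ has a schedule $(b',r')$, with $b'=b$ on $S$ and $r'(t)=r(t)$ on $S_t$, such that:*

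1. *$b'_m(t)=B_m$ at the first picture $(m,t)$ of each run;*
2. *$b'_m(t)=y_m(t)$ at the last picture $(m,t)$ of each run;*
3. *$S_t\subseteq\operatorname{sat}(r'(t))$, and $r'(t)$ vanishes on $\operatorname{sat}(r'(t))\setminus S_t$.*

*Proof:* At every picture of $T$, lower the fullness by $\varepsilon$ and the size by $2\varepsilon$. For $m\notin S_t$, put $r'_m(t)=\max\{r_m(t)-\varepsilon,0\}$. Each lowered rate is adjacent to a picture of $T$, which either needs $\varepsilon$ less in the buffer or leaves $\varepsilon$ more behind. Thus $(b',r')$ is a schedule for $s=y+\varepsilon\mathbf 1_T$, and hence for $y$.

If $m\notin S_t$ and $r'_m(t)>0$, then $r'_m(t)<r_m(t)$, so $m$ is unsaturated at $r'(t)$. This proves the second half of condition 3.

If any remaining assertion fails, we can enlarge a picture of $S$ by a small $\delta<\varepsilon$ while taking at most $\delta$ from a picture of $T$. This contradicts $S=\operatorname{sat}(y)$.

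*Condition 1.* Raise $s_m(t)$ and $b'_m(t)$ by $\delta$. If $t>1$, lower $s_m(t-1)$ by $\delta$.

*Condition 2.* Raise $s_m(t)$ by $\delta$. If $t<N$, lower $s_m(t+1)$ and $b'_m(t+1)$ by $\delta$.

*Condition 3.* Suppose that $m\in S_t$ is unsaturated at $r'(t)$. Then $r'_m(t)<B_m$, since $P\subseteq[0,B]$. If $s_m(t)<b'_m(t)$, raise $r'_m(t)$ and $s_m(t)$ by $\delta$. Otherwise $b'_m(t+1)\le r'_m(t)<B_m$, and we raise $r'_m(t)$, $b'_m(t+1)$, and $s_m(t+1)$ by $\delta$. □

**Theorem 4.1** *If $P$ is decoupling, then so is $X_N$.*

*Proof:* Let $x,y\in X_N$ and $S=\operatorname{sat}(y)$. For small $\varepsilon$, Lemma 4.1 gives a schedule $(b',r')$ for $y$. Let $(b^x,r^x)$ be a schedule for $x$.

We splice the two schedules. Use $x$ and $b^x$ on $S$, and $y$ and $b'$ elsewhere. In interval $t$, use $r^x(t)$ on $S_t$ and $r'(t)$ elsewhere.

By condition 3, the spliced rate is at most the vector that equals $r^x(t)$ on $\operatorname{sat}(r'(t))$ and $r'(t)$ elsewhere. It therefore lies in $P$.

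The other constraints in (1) are inherited, except at the ends of runs. If a run begins at $(m,t+1)$, then
$$b^x_m(t+1)\le B_m=b'_m(t+1)\le b'_m(t)-y_m(t)+r'_m(t).$$
If a run ends at $(m,t)$, then by condition 2,
$$b'_m(t+1)\le r'_m(t)\le b^x_m(t)-x_m(t)+r'_m(t).$$
So the spliced array is legal. □

For a set $A$ of pictures, let $q^A$ be the optimum of the problem in which only the pictures of $A$ are coded and all others have size zero.

**Theorem 4.2** *If $P$ is decoupling, then $q^A_i\le q_i^*$ for every $A$ and every $i\in A$.*

*Proof:* Suppose that $\lambda=q^A_i>q_i^*$. Let $x$ be $f(q^A\vee\lambda)$, extended by zeros. By Lemma 3.1, $i\in\operatorname{sat}(x)$.

Choose $\lambda'<\lambda$ larger than every entry of $q^*$ that is below $\lambda$, and let $y=f(q^*\vee\lambda')$. Then $\operatorname{sat}(y)=\{j:q_j^*\ge\lambda\}$, which does not contain $i$. Outside this set,
$$y_j=f_j(\lambda')>f_j(\lambda)\ge x_j .$$
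By Theorem 4.1, the array that equals $x$ on $\operatorname{sat}(y)$ and $y$ elsewhere is legal. It is at least $x$ everywhere and larger at $i$, a contradiction. □

### 4.3 Switching Conditions

Lemma 4.1 also settles the individual-buffer question of [1, Section 7.2.4] in our model. Each stream obeys the one-buffer switching rules, and one further rule governs the channel. The result is in the spirit of the characterizations in [7, 8].

**Theorem 4.3** *Let $P$ be a polymatroid with rank function $\rho$, and set $q_m(0)=q_m(N+1)=0$. A legal allocation $q$ is optimal if and only if $s=f(q)$ has an exact schedule with the following properties.*

1. *If $q_m(t)>q_m(t-1)$, then $b_m(t)=B_m$.*
2. *If $q_m(t)>q_m(t+1)$, then $b_m(t)=s_m(t)$.*
3. *For all $t<N$ and $\lambda>0$, the set $A=\{m:\min\{q_m(t),q_m(t+1)\}\ge\lambda\}$ receives its full capacity: $r(t)[A]=\rho(A)$.*

*Proof:* For $\lambda>0$, let $S=\{i:q_i\ge\lambda\}$, let $T$ be its complement, and let $y=f(q\vee\lambda)$.

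Suppose that $q$ is optimal. Then $S=\operatorname{sat}(y)$, and any exact schedule for $s$ is a schedule for $y+3\varepsilon\mathbf 1_T$ when $\varepsilon$ is small. Lemma 4.1 with $\lambda=q_m(t)$ gives properties 1 and 2. For property 3, note that $A=S_t$. With $Z=\operatorname{sat}(r'(t))$ we have
$$r(t)[S_t]=r'(t)[Z]=\rho(Z)\ge\rho(S_t).$$

Conversely, summing (1) along the runs of $S$ shows that every legal array $x$ satisfies
$$x[S]\le\sum_{\text{runs}}B_m+\sum_t\rho(S_t),$$
where each run contributes the buffer size of its stream. The three properties give equality for $s$, and hence for $y$. Thus $S\subseteq\operatorname{sat}(y)$. The reverse inclusion always holds, so $q$ is optimal by Lemma 3.1. □

On a shared link, property 3 says that the streams being coded most coarsely are served first.

## 5 Lookahead Analysis and Algorithm

On a decoupling channel, Theorem 4.2 says that solving a window in isolation never yields a quantizer coarser than the optimal one. The danger is overspending, since every window assumes that it inherits full buffers and may leave them empty. We will see that this costs at most one refill of the buffers per $W$ pictures. Throughout this section,
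$$\sigma_W=1+\frac{K-1}{W}.$$

### 5.1 Window Algorithm

For $2-W\le u\le N$, *window* $u$ consists of all pictures with times in $[u,u+W-1]\cap[1,N]$.

1. For each window $u$, compute the optimal allocation $q^u$ of that window alone, on the original system $(P,B)$.
2. Give each picture the coarsest of its $W$ proposed quantizers:
$$\hat q_m(t)=\max_{t-W<u\le t}q^u_m(t).$$

This controller has lookahead $W$. Step 1 can be carried out by the usual progressive filling: lower a common quantizer from $\infty$, and freeze each picture when it becomes saturated.

### 5.2 Correctness of Window Algorithm

**Lemma 5.1** *If the restriction of an array $s$ to every window is legal on $(P,B)$, then $s$ is legal on $(\sigma_WP,B)$.*

*Proof:* For each window, take an exact schedule that ends with empty buffers. The windows whose indices have a given residue modulo $W$ partition the sequence. Concatenate their schedules. In the interval between two windows, deliver the initial fullness of the later one. This vector is at most $B$, and so lies in $KP$.

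We obtain $W$ exact schedules for $s$, which satisfy (1) except for the rates between windows. Each interval falls between windows for exactly one residue. The average of the $W$ schedules therefore meets the buffer constraints, and by convexity its rates lie in
$$\frac{(W-1)P+KP}{W}=\sigma_WP. \qquad\square$$

**Theorem 5.1** *On every channel, the Window Algorithm tracks the peak at speed $\sigma_W$. On a decoupling channel, it tracks at speed $\sigma_W$.*

*Proof:* On window $u$ we have $f(\hat q)\le f(q^u)$, so Lemma 5.1 applies to $f(\hat q)$. The restriction of $q^*$ to a window is legal, and therefore $\max_i q_i^u\le\max_i q_i^*$. If $P$ is decoupling, Theorem 4.2 gives $q^u\le q^*$ on each window, and hence $\hat q\le q^*$. □

The transmission schedule can also be produced on line. In the averaged schedule, $r(t)$ depends only on sizes up to time $t+W$, and
$$b(t+1)\le s(t+1)+\dots+s(t+W).$$
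So the bits sent in interval $t$ belong to pictures no later than $t+W$. The sizes of these pictures depend on models up to time $t+2W-1$. A live system can therefore run with a delay of about $2W$ intervals.

### 5.3 Optimality of Window Algorithm

**Theorem 5.2** *On every channel, a controller with lookahead $W$ that tracks the peak needs speed at least $\sigma_W$. This holds for hyperbolic models, even if the controller is given arbitrarily large fixed buffers $B'$.*

*Proof:* Let $r=B/K\in P$, let $0<\delta<1$, and let $N=nW+1$. For $0\le k\le n$, define problem $\Pi_k$ as follows. For $0\le j\le k$, picture $(m,jW+1)$ has the model $K^jB_m/q$. All other pictures are *ordinary* and have the model $\delta r_m/q+(1-\delta)r_m$.

In $\Pi_k$, the constant quantizer $K^k$ produces the size vector $B$ at time $kW+1$ and at most $r$ at all other times. This is legal at constant rate $r$, with fullness $B$ through time $kW+1$ and fullness $r$ afterward. A controller that tracks the peak must therefore spend at least $B$ at time $kW+1$ of $\Pi_k$.

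At that time it sees models only through time $(k+1)W$, so it cannot distinguish $\Pi_k$ from $\Pi_n$. On $\Pi_n$ its total spending is thus at least
$$(n+1)Kr+n(W-1)(1-\delta)r .$$
At speed $\sigma$, the total is at most $B'$ plus a vector of $nW\sigma P$. Divide by $nW$, and let $n\to\infty$ and then $\delta\to0$. We get $\sigma_Wr\in\sigma P$. By the minimality of $K$, this implies $\sigma\ge\sigma_W$. □

The cost can be paid in quality instead of bandwidth.

**Corollary 5.1** *Suppose that $P$ is decoupling and that all models satisfy $f_i(\infty)=0$. On the original system $(P,B)$, a controller with lookahead $W$ can give every picture at least the fraction $1/\sigma_W$ of its optimal size, and no larger fraction can be guaranteed for this class of models. For the models $\alpha_i/q$, the same controller achieves $q\le\sigma_Wq^*$.*

*Proof:* Use the sizes $f(\hat q)/\sigma_W$. They are attainable by continuity, and they are legal because the schedule can be divided by $\sigma_W$.

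For the converse, repeat the proof of Theorem 5.2 with ordinary models $r_mC/(C+q)$, where $C/(C+K^n)\ge1-\delta$. The optimum of $\Pi_k$ spends at least $B$ at time $kW+1$ and at least $(1-\delta)r$ at ordinary times. If a fraction $\varphi$ is guaranteed, the same count gives $\varphi\sigma_Wr\in P$. Hence $\varphi\le1/\sigma_W$. □

## 6 Analysis of Other Channels

We now show that, among polyhedral channels, decoupling is necessary for the cost of tracking to vanish. The plan is to build a long row of marked pictures in which each one, if given extra bits, denies them to its predecessor. When later pictures are harder, the optimum favors every second marked picture, counting back from the end. A controller that cannot see the end has to favor all of them.

The difficulty is to realize this on an arbitrary non-decoupling polytope, where the interference may be very weak and could die out along the row. We first locate the interference at a single ridge. We then amplify it, using the different exchange rates on the two facets that meet there.

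### 6.1 Skew Ridges

Let $P$ be a polytope. Its facets are the *coordinate facets*, with outer normals $-e_m$, and the *capacity facets*, whose normals are nonnegative. A *ridge* is a face of dimension $M-2$. It lies on exactly two facets.

**Definition 6.1** A ridge is *skew* if it lies on two capacity facets whose normals $\mu$ and $\nu$ satisfy, for some numbering of the streams,
$$\mu_1,\mu_2>0,\qquad \nu_1/\mu_1<\nu_2/\mu_2,\qquad \mu_3=0<\nu_3 .$$

**Lemma 6.1** *A polyhedral channel with no skew ridge is decoupling.*

*Proof:* For a face $\Phi$, let $V(\Phi)$ be the span of the normals of the facets that contain $\Phi$. Let $\pi_A$ be the map that sets the coordinates outside $A$ to zero.

*Step 1.* Let $\mu$ be the normal of a capacity facet $F\supseteq\Phi$, and let $A$ be its support. We claim that $\pi_A$ maps $V(\Phi)$ into itself.

The affine hull of $\Phi$ is cut out of that of $F$ by the facets of $F$ that contain $\Phi$. Hence $V(\Phi)$ is spanned by $\mu$ and the normals $\nu$ of the facets that contain $\Phi$ and meet $F$ in a ridge. For a coordinate normal, $\pi_A\nu$ is $\nu$ or $0$. For a capacity normal, $\pi_A\nu$ is $\nu$ or a multiple of $\mu$, because the ridge is not skew. This proves the claim.

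Since $\pi_{A\cup A'}=\pi_A+\pi_{A'}-\pi_A\pi_{A'}$, the claim extends to unions of such supports.

*Step 2.* Let $y\in P$, let $S=\operatorname{sat}(y)$, and let $T$ be the complement. We may assume that both sets are nonempty. The set $S$ is the union of the supports of the capacity facets through $y$.

For small $\varepsilon$, every $\tau$ in the open cube $y_T+(0,\varepsilon)^T$ has $(y_S,\tau)\in P$. Choose such a $\tau$ that avoids the projection to $\mathbb R^T$ of every face whose projection has dimension less than $|T|$. Put
$$G=\{z:(z,\tau)\in P\},\qquad H=\{z:(z,0)\in P\}.$$
The set $H$ is the projection of $P$ to $\mathbb R^S$, and $\tau\ge y_T$. So it suffices to prove $G=H$.

Let $U$ be the set of strictly positive $w\in\mathbb R^S$ for which $w\cdot z$ has the same maximum on $G$ as on $H$. This set is closed in the open orthant. It is nonempty, because it contains the $S$-part of the sum of the capacity normals at $y$. If $U$ is also open, then it is the whole open orthant. In that case $G=H$, as both sets are compact, convex, and closed under decreasing coordinates.

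*Step 3.* We show that $U$ is open. Let $w\in U$. Because $G$ is a polytope, each $w'$ close enough to $w$ is maximized over $G$ at a point $z$ that also maximizes $w$. Let $\Phi$ be the smallest face of $P$ containing $(z,\tau)$.

The point $(z,\tau)$ maximizes $(w,0)$ over $P$. So $(w,0)$ is a nonnegative combination of normals of facets containing $\Phi$. Since $\tau>0$, none of these normals has a negative entry in $T$. Those that are used must therefore vanish on $T$. Since $w>0$, the supports of the capacity normals among them cover $S$. By Step 1, $\pi_S$ maps $V(\Phi)$ into itself, and then so does $\pi_T$.

A nonzero vector of $V(\Phi)$ supported on $T$ would confine the projection of $\Phi$ to a hyperplane of $\mathbb R^T$, contrary to the choice of $\tau$. It follows that every facet through $(z,\tau)$ has a normal that vanishes on $T$.

As $z$ maximizes $w'$ over $G$, the vector $w'$ is a nonnegative combination of the $S$-parts of these normals. Then $(w',0)$ is the same combination of the normals themselves. So $(z,\tau)$ maximizes $(w',0)$ over $P$, and $w'\in U$. □

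### 6.2 A Chain of Conflicts

Suppose that $P$ has a skew ridge. After scaling $\nu$ and changing the unit in which each stream is measured, we have
$$(\mu_1,\mu_2,\mu_3)=(1,1,0),\qquad(\nu_1,\nu_2,\nu_3)=(\theta,1,1),\qquad0\le\theta<1 .$$
Choose an integer $h\ge0$ such that $\theta^h>0$ and $\kappa=\theta+\theta^h\le1$. If $\theta=0$, take $h=0$ and read $\theta^0$ as 1.

Let $r^\mu$, $r^\nu$, and $r^0$ lie in the relative interiors of the two facets and of the ridge, respectively. Each of these points $r$ lies on no further facet, so $r>0$. Also $r<B$. Indeed, if $r_m=B_m$, then $r$ maximizes $e_m$ over $P$, so $e_m$ is a nonnegative combination of $\mu$ and $\nu$. This is impossible, since each has at least two positive entries. Fix an integer $L$ such that $Lr>B$ for all three points.

Define the *links* $v_0,\dots,v_{2h+2}$ by
$$v_0=e_1,\qquad v_{2j-1}=\theta^je_2,\quad v_{2j}=\theta^je_1\quad(1\le j\le h),\qquad v_{2h+1}=\theta^he_2,\qquad v_{2h+2}=\theta^he_3 .$$
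Let $w_j=\nu$ when $j$ is odd and less than $2h$, and when $j=2h+2$. Let $w_j=\mu$ for the other $j$ between $1$ and $2h+2$. Then
$$w_j\cdot v_{j-1}=w_j\cdot v_j>0. \tag{3}$$

A *stage* consists of $L$ consecutive picture times, each with the interval that precedes it. It has an incoming link, an outgoing link, and a total size vector. For a small $p>0$, we use two kinds of stage.

- A *gate* has incoming link $v_{2h+2}$, outgoing link $v_0$, and total $Lr^0-pe_1$. Its first picture in stream 2 is *marked*.
- *Relay* $j$, for $1\le j\le2h+2$, has incoming link $v_{j-1}$, outgoing link $v_j$, and total $Lr^{w_j}$.

In a stage with outgoing link $v$, the *base size* at the last time is $B-pv$. The rest of the total is divided equally among the other $L-1$ times.

The *chain with $n$ gates* begins with a single time of base size $B-pv_{2h+2}$. Then come $n$ gates, with relays $1,\dots,2h+2$ between each gate and the next. Let $\ell$ be its array of base sizes, which is positive for small $p$. For a set $I$ of gates, let $s^I$ be $\ell$ with $p\kappa$ added to the marked picture of each gate in $I$.

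**Lemma 6.2** *There is a $p>0$, independent of $n$, for which the following hold.*

1. *If $I$ contains no two consecutive gates, then $s^I$ is legal.*
2. *Let $s\ge\ell$ be legal, and let $z_k$ be its excess over $\ell$ at the marked picture of gate $k$. Then $z_k\le p\kappa$. If $k>1$ and $z_k=p\kappa$, then $z_{k-1}=0$.*

*Proof:* The *carry* on a link is the vector $b(t)-s(t)$ left in the buffers at the corresponding stage boundary.

*Part 1.* For each $k\in I$, put carry $pv$ on every link $v$ between gates $k-1$ and $k$. For $k=1$, this means the initial link. Put carry zero on all other links. Within each stage, use the exact schedule whose constant rate is
$$(\text{total size}+\text{outgoing carry}-\text{incoming carry})/L .$$

In relay $j$ this rate is $r^{w_j}$ or $r^{w_j}+p(v_j-v_{j-1})/L$. By (3), it lies in the facet for small $p$.

In gate $k$ the rate is $r^0+pd/L$, where
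$$d=\begin{cases}-e_1+\kappa e_2-\theta^he_3&\text{if }k\in I,\\ 0&\text{if }k+1\in I,\\ -e_1&\text{otherwise.}\end{cases}$$
In each case $\mu\cdot d\le0$ and $\nu\cdot d\le0$, so the rate lies in $P$ for small $p$.

At a stage boundary the fullness is $B-pv$ or $B$, as (1) requires. Now consider the $a$th time of a stage, where $a<L$. For $p=0$ and rate $r$, the fullnesses just before and just after removal are
$$r+\frac{a-1}{L-1}(B-r)<B\qquad\text{and}\qquad\frac{a}{L-1}(B-r)>0 .$$
These strict inequalities persist for small $p$. Only finitely many configurations of a stage occur, so one $p$ serves for all $n$.

*Part 2.* Take any schedule for $s$. The size at the boundary belonging to link $v$ is at least $B-pv$, so the carry lies between $0$ and $pv$. Since $v$ has only one nonzero entry, the carry is $\gamma pv$ for some $\gamma\in[0,1]$.

Summing (1) over a stage shows that its total size, plus its outgoing carry, minus its incoming carry, is at most a vector of $LP$. For relay $j$, take the inner product with $w_j$. By (3) we get
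$$\gamma_{\rm out}\le\gamma_{\rm in}. \tag{4}$$
For gate $k$, take inner products with $\nu$ and with $\mu$. We get
$$z_k\le p(\theta+\theta^h\gamma_{\rm in})\qquad\text{and}\qquad z_k\le p(1-\gamma_{\rm out}). \tag{5}$$
The first inequality in (5) gives $z_k\le p\kappa$, with equality only if $\gamma_{\rm in}=1$. In that case (4) forces $\gamma=1$ on every link back to gate $k-1$. The second inequality in (5), applied to that gate, gives $z_{k-1}=0$. □

### 6.3 Lower Bound

Fix $p$ as in Lemma 6.2. For $\Gamma>1$ and $1\le k\le n$, define a problem $\Pi_k(\Gamma)$ on the chain with $n$ gates by
$$f_i(q)=\frac{\alpha_i}{q}+\Big(1-\frac1\Gamma\Big)\ell_i .$$
Here $\alpha_i=\Gamma^j$ if $i$ is the marked picture of a gate $j\le k$, and $\alpha_i=1$ otherwise. A legal allocation exists because $\ell$ is legal.

**Lemma 6.3** *Fix $n$ and $k$, and let $I$ consist of the gates $k,k-2,k-4,\dots$. As $\Gamma\to\infty$, the optimal size in $\Pi_k(\Gamma)$ of the marked picture $i$ of each gate in $I$ tends to $\ell_i+p\kappa$.*

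*Proof:* By compactness, it suffices to consider a sequence $\Gamma\to\infty$ along which the optimal sizes converge. The limit $s$ is legal and satisfies $s\ge\ell$. Define $z_j$ as in Lemma 6.2.

Suppose that $z_j<p\kappa$ for some $j\in I$, and take the largest such $j$. By part 2 of Lemma 6.2, $s$ agrees with $s^I$ on the marked pictures of gates $j+1,\dots,k$.

Let $i$ be the marked picture of gate $j$, let $\lambda=q_i^*$, and let $x=f(q^*\vee\lambda)$. Picture $i$ fits in its buffer, so $\lambda\ge\Gamma^j/B_2$. Apart from the marked pictures of gates $j,\dots,k$, every picture has coefficient $\alpha$ at most $\Gamma^{j-1}$. Its size in $x$ therefore exceeds its base size by at most $B_2/\Gamma$. Using $x\le f(q^*)$ for the remaining pictures, we obtain
$$x\le s^I-(p\kappa-z_j)e_i+o(1). \tag{6}$$

By Lemma 3.1, $i$ is saturated at $x$. Hence $x$ lies on a facet of the polytope $X_N$ whose normal $w\ge0$ has $w_i>0$. Pass to a subsequence on which this facet is fixed. The array $s^I$ is legal by Lemma 6.2, so $w\cdot s^I\le w\cdot x$. For large $\Gamma$ this contradicts (6). □

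**Theorem 6.1** *If a polyhedral channel $P$ has a skew ridge, then there is an $\eta=\eta(P,B)>0$ such that no controller with finite lookahead tracks at speed $1+\eta$. This holds for hyperbolic models, even if the controller is also given buffers $(1+\eta)B$.*

*Proof:* Let $\bar s$ be the array $s^{\{1,2\}}$ on the chain with two gates. By part 2 of Lemma 6.2, it is not legal. The legal arrays form a closed set, so $\bar s/(1+\eta)$ is illegal for some $\eta>0$. Equivalently, $\bar s$ is illegal on $((1+\eta)P,(1+\eta)B)$.

Given $W$, choose $n\ge3$ so that gate $n$ begins more than $W$ times after gate 2 ends. The problems $\Pi_{n-1}(\Gamma)$ and $\Pi_n(\Gamma)$ differ only in gate $n$. A controller with lookahead $W$ therefore makes the same choices in both through the end of gate 2.

If the controller tracks, its sizes on this initial segment are at least the optimal sizes of both problems. All of these are at least $(1-1/\Gamma)\ell$. Lemma 6.3 applies to gate 1 in one problem and to gate 2 in the other. So the controller's sizes on the segment are at least $\bar s-o(1)$ as $\Gamma\to\infty$.

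If these sizes were always legal on $((1+\eta)P,(1+\eta)B)$, then $\bar s$ would be as well, a contradiction. □

We collect our results in the following theorem.

**Theorem 6.2** *For a polyhedral channel $P\subseteq[0,B]$ with fill time $K$, the following are equivalent.*

1. *$P$ is decoupling.*
2. *For every $W$, the least speed at which a controller with lookahead $W$ can track is exactly $1+(K-1)/W$.*
3. *For every $\eta>0$, some controller with finite lookahead tracks at speed $1+\eta$.*
4. *$P$ has no skew ridge.*

*Statement 1 implies statement 2 for non-polyhedral channels as well.*

*Proof:* Theorems 5.1 and 5.2 show that 1 implies 2 for every channel. Taking $W$ large shows that 2 implies 3. Theorem 6.1 shows that 3 implies 4, and Lemma 6.1 shows that 4 implies 1. □

## 7 Discussion

On a decoupling channel, protecting every picture costs no more than protecting the worst one. For a single stream with $R$ bits per interval, the extra bandwidth is exactly $(B-R)/W$ bits per interval. The same expression holds for a multiplex on a shared link, with $B$ replaced by the sum of the decoder buffer sizes. On a non-decoupling polyhedral channel, the peak can still be protected at vanishing cost, but the optimal quantizer of an individual picture can depend on pictures arbitrarily far in the future.

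The positive results use nothing about the models beyond independence, continuity, and monotonicity. They therefore apply to other divisible resources that are delivered to users with bounded storage and shared in a max-min fair way.

We have not treated dependence between pictures, or lookahead under an additional total bit budget. We also leave open whether decoupling is necessary for non-polyhedral channels, and what the limiting speed is on channels that are not decoupling.
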